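# The Hardest Factor Sets the Cost of Policy Optimization from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A policy for a large language model (LLM) combines several design factors, such as a prompt, a guardrail and a sampling rule. We ask how the number of pairwise comparisons needed to identify the best policy depends on the numbers needed for the separate factors. Under an additive Bradley–Terry model, the coefficient of $\log(1/\delta)$ in the fundamental data requirement is controlled by the hardest factor, however many factors there are. With at most $n$ levels per factor, arbitrary features and arbitrary effect sizes, the worst-case ratio of the joint coefficient to that of the hardest factor is $\Theta(\log n)$. When the scores within each factor span at most $R$, this ratio is $1+R+O(R^{4/3})$ as $R\to0$. We also develop an adaptive experiment that compares random policies of nearly equal estimated score. For $m$ factors with bounded scores and gaps at least $\Delta$, it needs $mn+n\Delta^{-2}\log(1/\delta)$ comparisons, up to logarithmic factors in $m$, $n$ and $1/\Delta$. Both terms are necessary.

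## 1. Introduction

An organization that deploys an LLM must choose its instructions, safety rules and decoding settings. Candidate configurations are often evaluated by showing two responses to a judge, and every such evaluation has a cost. Hu et al. (2026) formulate this task as an adaptive simulation experiment. Their policy space is a Cartesian product of design factors, and they characterize its data requirement by a max-min program with value $\mathcal T^\star$.

The product form motivates their linear preference model, but their analysis treats the policies as a general list of feature vectors. This leaves a natural question: *what does it cost to add another factor?* Tuning factors in turn costs the sum of their separate requirements. With numerical feedback, factorial designs do better because each observation serves every factor. Obtaining this saving from preferences presents three difficulties.

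1. **Saturation.** Policies that differ in many factors usually have very different scores. The judge's answer is then nearly deterministic.
2. **Confounding.** Keeping the scores close forces the changes in different factors to depend on one another. An error in one effect may then be hidden by errors in the others.
3. **Unequal scales.** A very large effect cannot be offset by small ones. It can also be much more informative than a local Fisher approximation suggests.

We show that the saving survives all three. Our contributions are as follows.

- We prove that $\mathcal T^\star$ is at most $O(\log n)$ times the requirement of the hardest factor, with no restriction on the number of factors or the size of the effects. The order $\log n$ is attained.
- For effects of size at most $R$, we determine the worst-case ratio to first order in $R$.
- We show that three familiar kinds of design have costs that grow with the number of factors.
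- We give an adaptive procedure, Factor-PO, with a finite-confidence guarantee that is minimax optimal up to logarithmic factors.

### 1.1. Literature Review

**Preference-based Optimization.** The max-min lower bound comes from Kaufmann et al. (2016) and Garivier and Kaufmann (2016). Procedures for logistic or Bradley–Terry feedback with general features are given by Jun et al. (2021), Ochoa Rivera and Tewari (2024), Hu et al. (2026) and Zeng et al. (2026). Their guarantees are expressed through design programs over the whole policy set, and do not determine how those programs behave under products.

These guarantees can also deteriorate quickly. Consider $m$ two-level factors with common gap $\Delta\le1$. The stopping threshold of Hu et al. contains a factor of at least $e^{m\Delta}$. So does the burn-in of Jun et al. (Theorem 2), whose main term also carries $\log(2^m/\delta)$. Our bound for this case is $O(m\log(2m)+\Delta^{-2}\log(m\log(e+1/\Delta)/\delta))$.

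**Factorial and Choice Designs.** Product designs for additive linear models are classical (Schwabe 1996). Optimal paired comparisons are commonly derived at indifference, where saturation is absent (Street and Burgess 2004). Graßhoff and Schwabe (2008) show that the optimal design changes substantially away from indifference. The idea of balancing utilities is due to Huber and Zwerina (1996), and rejecting unbalanced random draws is the principle of rerandomization (Morgan and Rubin 2012). We use both ideas. To our knowledge, bounds on $\mathcal T^\star$ that are uniform in the number of factors have not been obtained before.

**Bandits on Product Spaces.** Maiti et al. (2026) and Peng and Yang (2026) study approximate optimization over product sets with numerical feedback. Zimmert and Seldin (2018) run one elimination routine per factor on shared observations, an architecture that we adopt. Their gaps are minima over all settings of the other factors. Under a logistic link such gaps are exponentially small in $m$, which is the loss our sampling rule avoids.

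Section 2 gives the model, Section 3 studies its data requirements, and Section 4 develops the adaptive experiment. Section 5 concludes. Proofs follow the references.

## 2. Factorial Policy Optimization

There are $m$ factors. Factor $k$ has a set $\mathcal A_k$ of $n_k\ge2$ levels with known, distinct feature vectors $x_k(p)\in\mathbb R^{d_k}$. It has an unknown parameter $\theta_k\in\mathbb R^{d_k}$, and level $p$ has score $\theta_k(p)=\theta_k^\top x_k(p)$. Put $n=\max_kn_k$ and $N=\sum_kn_k$.

A policy is a tuple $i\in\prod_k\mathcal A_k$. Its feature vector $x_i$ concatenates the vectors $x_k(i_k)$, and $\theta$ concatenates the $\theta_k$. When $i$ is compared with $i'$, it wins with probability $\sigma(\theta^\top(x_i-x_{i'}))$, independently of the past, where $\sigma(x)=1/(1+e^{-x})$. This is the structured model of Hu et al. (2026) with additive features. *Indicator features* give every level its own free score.

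We assume that each factor has a unique best level $p_k^\star$, and write $\Delta_{kp}=\theta_k(p_k^\star)-\theta_k(p)$. The optimal policy is $i^\star=(p_1^\star,\dots,p_m^\star)$.

We identify a comparison with its feature difference. The available comparisons form the set
$$\mathcal Z=\prod_k\mathcal Z_k,\qquad \mathcal Z_k=\{x_k(p)-x_k(p'):p,p'\in\mathcal A_k\}.$$
We regard $\mathcal Z_k$ as the subset of $\mathcal Z$ that varies factor $k$ only. A sum of comparisons involving disjoint sets of factors is again a comparison.

## 3. Fundamental Data Requirements

Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence, and let $D(x,y)=\mathrm{kl}(\sigma(x),\sigma(y))$. For a parameter $\lambda$ and a nonnegative measure $\nu$ on $\mathcal Z$, define
$$I_\lambda(z)=D(\theta^\top z,\lambda^\top z),\qquad \nu[\lambda]=\sum_z\nu(z)I_\lambda(z).$$
A *design* is a probability measure on $\mathcal Z$. Let $\mathrm{Alt}_k$ consist of all $\lambda_k$ with $\lambda_k(p)\ge\lambda_k(p_k^\star)$ for some $p\ne p_k^\star$. Let $\mathrm{Alt}$ consist of all $\lambda$ with $\lambda_k\in\mathrm{Alt}_k$ for some $k$. This is the closure of the set of parameters with a different optimal policy. Define
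$$\frac1{\mathcal T^\star}=\max_{\text{designs }\omega}\ \inf_{\lambda\in\mathrm{Alt}}\omega[\lambda].$$

An experiment that errs with probability at most $\delta<1/2$ on every instance has expected sample size at least $\mathcal T^\star\mathrm{kl}(\delta,1-\delta)$ (Garivier and Kaufmann 2016; Hu et al. 2026). Let $\mathcal T_k^\star$ be the same quantity for factor $k$ alone, and put $\mathcal T_{\max}=\max_k\mathcal T_k^\star$.

Throughout, $c$ and $C$ are positive universal constants, and $C_R$ depends only on $R$. Their values may change between occurrences.

### 3.1. Arbitrary Effects

Mixing the optimal single-factor designs gives $\mathcal T^\star\le\sum_k\mathcal T_k^\star$. Theorem 1 replaces the sum by a maximum and determines the price of doing so.

**Theorem 1.** *Every instance satisfies*
$$\mathcal T^\star\le C\log(n)\,\mathcal T_{\max}.$$
*Conversely, for every $n\ge2$, some instance with at most $n$ levels per factor satisfies $\mathcal T^\star\ge c\log(n)\,\mathcal T_{\max}$.*

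The proof groups single-factor comparisons by the dyadic scale of their score differences. Comparisons of one scale can share an observation through random balanced signs. Different scales cannot, and there may be arbitrarily many of them.

We handle this by using small effects as handicaps against larger ones. Winning despite a handicap certifies a larger margin, which then serves as a handicap at a later scale. The certified margins grow geometrically, so later scales need geometrically less sampling.

The logarithm disappears if each factor is measured by its unstructured requirement. By Corollary 1 of Hu et al. (2026), that requirement is
$$\mathcal V_k=\sum_{p\ne p_k^\star}\frac1{D(\Delta_{kp},0)}.$$

**Theorem 2.** *Every instance satisfies $\mathcal T^\star\le C\max_k\mathcal V_k$. For indicator features,*
$$4\max_k\sum_{p\ne p_k^\star}\frac1{\Delta_{kp}^2}\ \le\ \mathcal T^\star\ \le\ C\max_k\sum_{p\ne p_k^\star}\frac1{\min\{\Delta_{kp},1\}^2}.$$

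### 3.2. Bounded Effects

An instance is *$R$-bounded* if $\Delta_{kp}\le R$ for all $k$ and $p$. This condition restricts each factor separately, so two policies may still differ by $mR$. Let $\Gamma(R)$ be the supremum of $\mathcal T^\star/\mathcal T_{\max}$ over all $R$-bounded instances, with any features and any numbers of factors and levels.

**Theorem 3.** *Every $R$-bounded instance satisfies*
$$\frac{\mathcal T_{\max}}{\cosh^2R}\le\mathcal T^\star\le C\log(2+R)\,\mathcal T_{\max}.$$
*Moreover, $\Gamma(R)=1+R+O(R^{4/3})$ as $R\to0$.*

Thus any number of factors with small effects have nearly the same joint requirement as the hardest one. For a single factor, the nonlinearity of the link changes the requirement by a relative amount $O(R^2)$. The larger correction $R$ is the cost of trading saturation against confounding.

### 3.3. Restricted Designs

Define the cost of a design $\omega$ as $1/\inf_{\lambda\in\mathrm{Alt}}\omega[\lambda]$.

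**Proposition 1.** *Let every factor have the two scalar features $0$ and $1$, and let $\theta\in\{-\Delta,\Delta\}^m$ with $0<\Delta\le1$. Then $\mathcal T^\star\le C/\Delta^2$, whereas:*

*(a) a design that varies at most $s$ factors per comparison costs at least $8m/(s\Delta^2)$;*

*(b) a design whose comparisons all involve $i^\star$ costs at least $2m/\Delta$;*

*(c) a design chosen without knowledge of $\theta$ costs at least $\sqrt m/(5\Delta)$ for some such $\theta$.*

In the unstructured problem it is optimal to compare each policy with its strongest opponent, which here is $i^\star$. Part (b) shows that this advice does not carry over to product spaces. Part (c) applies to all fixed orthogonal designs.

## 4. Adaptive Simulation Experiment

The designs behind Theorems 1–3 depend on $\theta$. We now assume only that the instance is $R$-bounded for a known $R$. The procedure ignores features within factors. After shifting each factor's scores, we may therefore use indicator features and take $\theta\in[0,R]^N$.

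### 4.1. Parameter Estimation

Let $z_t$ be the comparison in round $t$. Set $Y_t=1$ if its first policy wins and $Y_t=-1$ otherwise, and let $\mathcal F_t$ be the history. Define $\hat\theta_t$ as the mean of the density on $[0,R]^N$ proportional to $\prod_{s<t}\sigma(Y_s\lambda^\top z_s)$. All guarantees below hold for each fixed $\theta$.

The estimate is used only to balance comparisons. Put $\kappa=\sigma(-2R)/e$ and $b=\log(4/\kappa)$. Call round $t$ *saturated* if
$$\mathbb P(|\theta^\top z_t|>b\mid\mathcal F_{t-1})>1/14.$$

**Lemma 1.** *Let $\delta\in(0,1/2)$, and suppose that $|\hat\theta_t^\top z_t|\le2R$ in every round. With probability at least $1-\delta/2$, for all $t$, the number of saturated rounds up to $t$ is at most*
$$t/32+C_R\big(N\log(2m)+\log(1/\delta)\big).$$

### 4.2. Experiment Design

Each factor runs its own sequence of epochs, and each epoch halves its active set, as in sequential halving (Karnin et al. 2013). For $r\ge1$, let $\beta_r=\lceil\log(4N^2r^2/\delta)\rceil$.

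**Factorial Policy Optimization (Factor-PO)**

**Step 1. Initialization.** For each $k$, set $A_k=\mathcal A_k$, set all counters $W_k(p)$ to zero, and start an epoch.

**Step 2. Pair selection.** Draw $i,i'$ independently and uniformly from $\prod_kA_k$. Redraw both until $|\hat\theta_t^\top(x_i-x_{i'})|\le2R$.

**Step 3. Data collection.** Compare $i$ with $i'$ and observe $Y_t$. Call factor $k$ *exposed* if
$$\Big|\sum_{l\ne k}\big(\hat\theta_{t,l}(i_l)-\hat\theta_{t,l}(i'_l)\big)\Big|\le R.$$
For every exposed factor, add $Y_t$ to $W_k(i_k)$.

**Step 4. Elimination.** A factor with $|A_k|\ge2$ reaches checkpoint $r$ when its epoch has lasted $|A_k|4^r\beta_r$ rounds. An active level $p$ is then *beaten* if
$$\max_{p'\in A_k}W_k(p')-W_k(p)>3\cdot2^r\beta_r.$$
If at least $\lfloor|A_k|/2\rfloor$ levels are beaten, remove exactly that many beaten levels, reset the factor's counters, and start its next epoch.

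**Step 5. Stopping.** If every $A_k$ is a singleton, return the remaining policy. Otherwise, update the estimate and go to Step 2.

Rejected draws use no evaluations. Estimated policy scores lie in $[0,mR]$, so each draw is accepted with probability at least $1/m$.

### 4.3. Optimality Analysis

**Theorem 4.** *Let $\delta\in(0,1/2)$. On every $R$-bounded instance, with probability at least $1-\delta$, Factor-PO returns $i^\star$ after at most*
$$C_R\left[N\log(2m)+\max_k\sum_{p\ne p_k^\star}\frac1{\Delta_{kp}^2}\log\frac{N\log(e+1/\Delta_{kp})}{\delta}\right]$$
*comparisons.*

For indicator features, Theorem 2 shows that the coefficient of $\log(1/\delta)$ is at most $C_R\mathcal T^\star$. The first term depends on neither the gaps nor $\delta$. The next result shows that a term of nearly this size is unavoidable.

Let $\mathcal N$ be the smallest deterministic budget with which an adaptive experiment finds $i^\star$, with probability at least $1-\delta$, on every instance with $m$ factors, $n$ levels per factor, indicator features, level scores in $[0,1]$ and gaps at least $\Delta$.

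**Theorem 5.** *For $m\ge1$, $n\ge2$ and $\Delta,\delta\in(0,1/4]$,*
$$c\left[\frac{mn}{\log(2m)}+\frac n{\Delta^2}\log\frac1\delta\right]\le\mathcal N\le C\left[mn\log(2m)+\frac n{\Delta^2}\log\frac{mn\log(1/\Delta)}\delta\right].$$

## 5. Conclusion

In an additive preference model, factors can share the comparisons that provide precision and confidence. Up to logarithms, an additional factor that is no harder than the existing ones costs only its number of levels. Obtaining this saving requires comparisons that change many factors at once and adapt to the unknown scores.

Several questions remain. The constants in Theorems 1 and 2 are very large and have not been optimized. Theorems 1 and 3 show that $\Gamma(R)$ is unbounded and is $O(\log R)$ for large $R$, but do not determine its order. Factor-PO does not exploit features within factors, and we have not analyzed the cost of computing $\hat\theta_t$.

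# Proofs of Statements

## EC.1. Auxiliary Lemmas

Taylor's formula gives
$$D(x,y)=\int_x^y(y-r)\sigma'(r)\,dr,\qquad \tfrac14e^{-|r|}\le\sigma'(r)=\tfrac14\operatorname{sech}^2(r/2)\le e^{-|r|}.\tag{1}$$
The divergence increases when either argument moves away from the other. We also use the elementary bounds
$$D(x,y)\le\tfrac18(x-y)^2,\qquad D(x,y)\le|x-y|\,|\sigma(x)-\sigma(y)|,\qquad D(x,0)\le\log2,$$
$$D(0,y)=\log\cosh(y/2)\ge|y|/2-\log2,\qquad D(x+t,y+t)\le e^{|t|}D(x,y).$$

Since $I_\lambda(-z)=I_\lambda(z)$, we orient single-factor comparisons so that $\theta^\top z\ge0$. The *scale* of such a comparison is $0$ if $\theta^\top z<2$, and $\lfloor\log_2\theta^\top z\rfloor$ otherwise.

**Lemma EC.1.**

*(a) If $x\ge0$ and $y\ge-1$, then $D(x+y,x'+y')\le4D(x,x')+4D(y,y')$ for all $x',y'$.*

*(b) If $x\ge0$, $t\ge12$ and $L\ge1$, then $\min\{L,D(x+t,x'+t)\}\le(16L/t)D(x,x')$ for all $x'$.*

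*(c) If $X,X'$ are i.i.d., $\eta>0$ and $q$ is a positive integer, then $\mathbb P(|X-X'|\le q\eta)\le(2q+1)\mathbb P(|X-X'|\le\eta)$.*

*Proof.* (a) Take independent bits with log-odds $x$ and $y$. They agree with probability $(1+\tanh(x/2)\tanh(y/2))/2>1/4$. Given agreement, their common value has log-odds $x+y$. The chain rule for relative entropy gives the claim.

(b) Suppose $x'\ge-t/4$. Between $x$ and $x'$ we have $\sigma'(r+t)/\sigma'(r)\le4e^{-t/2}\le16/t$, so (1) applies. Otherwise, $D(x,x')\ge D(0,-t/4)\ge t/16$, and the right side is at least $L$.

(c) This is a weak form of the inequality of Alon and Yuster (1995). Put $w_j=\mathbb P(j\eta\le X<(j+1)\eta)$. The left side is at most $\sum_{|j-j'|\le q}w_jw_{j'}\le(2q+1)\sum_jw_j^2$, and $\sum_jw_j^2\le\mathbb P(|X-X'|\le\eta)$. ∎

In the next two lemmas, $\omega_k$ is an arbitrary design on $\mathcal Z_k$.

**Lemma EC.2 (One scale).** *Fix a scale $\ell$ and a set $F$ of factors. Let $h\in\mathcal Z$ involve no factor in $F$ and satisfy $0\le\theta^\top h\le2^{\ell-1}$. There is a measure $\nu$ of mass $1216$ such that, for all $\lambda$ and all $k\in F$,*
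$$\nu[\lambda]\ge\sum_{z\text{ of scale }\ell}\omega_k(z)I_\lambda(z-h).$$

*Proof.* Put $\rho=2^\ell$. Draw $z_k\sim\omega_k$ independently for $k\in F$, retain those of scale $\ell$, and condition on these draws. Each retained comparison satisfies $\rho-1\le\theta^\top z_k\le2\rho$.

Let the $s_k$ be independent differences of two fair bits, and put $Z=\sum s_kz_k$ over the retained factors. Define
$$A=\{|\theta^\top Z|\le5\rho/2\},\qquad Z_{-k}=Z-s_kz_k,\qquad E_k=\{-\rho/2\le\theta^\top Z_{-k}\le0\}.$$
For retained $k$, we have $E_k\subseteq A\subseteq\{|\theta^\top Z_{-k}|\le9\rho/2\}$. Lemma EC.1(c) and symmetry give $\mathbb P(E_k)\ge\mathbb P(A)/38$.

On $E_k$, write $z_k-h=(-Z_{-k})+(Z_{-k}+z_k-h)$. The two summands have true scores at least $0$ and $-1$, respectively. By Lemma EC.1(a),
$$I_\lambda(Z_{-k})+I_\lambda(Z_{-k}+z_k-h)\ge I_\lambda(z_k-h)/4.$$
The variable $s_k$ is independent of $Z_{-k}$ and takes each of the values $0$ and $1$ with probability at least $1/4$. Hence
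$$\mathbb E[I_\lambda(Z)+I_\lambda(Z-h)\mid A]\ge I_\lambda(z_k-h)/608.$$
Take $608$ times the sum of the conditional laws of $Z$ and $Z-h$, and average over the initial draws. ∎

**Lemma EC.3 (All scales).** *For every $L\ge1$, there is a measure $\nu$ of mass at most $C\log(2L)$ such that, for all $\lambda$ and $k$,*
$$\nu[\lambda]\ge\min\Big\{1,\ \sum_z\omega_k(z)\min\{L,I_\lambda(z)\}\Big\}.$$

*Proof.* Write $I=I_\lambda$ and $I^t(z)=D(\theta^\top z+t,\lambda^\top z+t)$. None of the measures constructed below depends on $\lambda$.

*Step 1: stages.* Scan the scales $\ell=14,15,\dots$ in order. If some unmarked factor has a comparison of scale $\ell$, choose one such comparison, mark its factor, and move to the next scale. Denote the $j$th chosen comparison by $g_j$, its factor by $k_j$, and its scale by $\ell_j$. Let $F_j$ be the set of factors other than $k_1,\dots,k_{j-1}$.

Assign each $z\in\mathcal Z_k$ of scale $\ell\ge14$ to a stage as follows.

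- If $k=k_j$ and $\ell_j<\ell$, assign it to stage $j$.
- Otherwise, $k$ was unmarked when the scan reached $\ell$. Then $\ell=\ell_j$ and $k\in F_j$ for some $j$, and we assign $z$ to that stage.

Every comparison in stage $j$ has true score at least $2^{\ell_j}$.

Put $t_j=2^{13}(1.1)^j$, so that $\theta^\top g_j\ge2^{13+j}\ge t_j$. For $j\ge5$, define
$$h_j=g_{j-3}+g_{j-4},\qquad \bar t_j=t_{j-3}+t_{j-4},\qquad u_j=(\bar t_j-t_j)/2.$$
The handicap $h_j$ involves no factor in $F_j$, and
$$\bar t_j\le\theta^\top h_j\le2^{\ell_j-2}+2^{\ell_j-3}<2^{\ell_j-1},\qquad u_j\ge t_j/5>1024.$$

*Step 2: certifying the handicaps.* Let $\nu_0$ put mass $e^{t_4}$ on each $g_j$ with $j\le4$, and mass $128/u_j$ on each $g_j-h_j$ with $j\ge5$. Its total mass is at most $C$. Put $\eta=\nu_0[\lambda]$. The final measure will include $32\nu_0$, so we may assume $\eta<1$.

We claim that $I^{-t_j}(g_j)\le\eta$ for every $j$. For $j\le4$, this follows from $I^{-t_j}\le e^{t_j}I$. For $j\ge5$, the induction hypothesis and Lemma EC.1(a) give
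$$I^{-\bar t_j}(h_j)\le8\eta.\tag{2}$$
Lemma EC.1(b), with truncation level $1$, then gives
$$\min\{1,I^{u_j-\bar t_j}(h_j)\}\le\frac{128\eta}{u_j}\le\frac\eta8,\qquad \min\{1,I^{u_j}(g_j-h_j)\}\le\frac{16}{u_j}I(g_j-h_j)\le\frac\eta8.$$
Both truncations are inactive because $\eta<1$. Both shifted true scores are nonnegative, and the shifts sum to $-t_j$. Lemma EC.1(a) therefore yields $I^{-t_j}(g_j)\le\eta$. This proves the claim, and also (2) for all $j\ge5$.

*Step 3: sampling the stages.* Let $z$ belong to stage $j\ge5$. Parts (a) and (b) of Lemma EC.1, together with (2), give
$$\min\{L,I(z)\}\le4\min\{L,I^{\bar t_j}(z-h_j)\}+4I^{-\bar t_j}(h_j)\le\frac{64L}{\bar t_j}I(z-h_j)+32\eta.\tag{3}$$

For $h=0$ or $h=h_j$, let $\nu_{j,h}$ be the measure of Lemma EC.2 for $(\ell_j,F_j,h)$, plus the image of $\omega_{k_j}$ under $z\mapsto z-h$. It has mass $1217$, and for every $k$,
$$\nu_{j,h}[\lambda]\ge\sum_{z\text{ in stage }j}\omega_k(z)I(z-h).$$

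Let $\nu$ be the sum of the following measures:

- $32\nu_0$;
- the measures of Lemma EC.2 for scales $0,\dots,13$, with all factors and $h=0$;
- $\nu_{j,0}$ for each stage with $j\le4$ or $\bar t_j\le L$;
- $(64L/\bar t_j)\nu_{j,h_j}$ for each remaining stage.

The third group has $O(\log(2L))$ members. The masses in the fourth form a geometric series with sum at most $C$. Finally, sum over $z$ with weights $\omega_k(z)$, using (3) for the stages in the fourth group. The additive terms total at most $32\eta=32\nu_0[\lambda]$, which gives the stated inequality. ∎

## EC.2. Proof of Theorem 1

**Upper bound.** Let $\omega_k$ be the equal mixture of an optimal design for factor $k$ and the uniform design on its pairs of distinct levels. Every such pair has weight at least $1/n^2$. Take $L=n^2$ and $\lambda_k\in\mathrm{Alt}_k$.

If some pair has $I_\lambda(z)>L$, then $\sum_z\omega_k(z)\min\{L,I_\lambda(z)\}\ge1$. Otherwise truncation has no effect, and the sum is at least $1/(2\mathcal T_k^\star)$. Since $0\in\mathrm{Alt}_k$, we have $\mathcal T_k^\star\ge1/\log2>1$. Lemma EC.3 thus gives $\nu[\lambda]\ge1/(2\mathcal T_{\max})$ on $\mathrm{Alt}$. Normalizing $\nu$ proves the bound.

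**Lower bound.** Fix $m$ and put $L_k=m8^k$. Let $B\ge L_m$ be large and $\varepsilon>0$ small. Factor $k$ has parameter $(\alpha,\gamma_1,\dots,\gamma_{L_k})$. Its $3L_k+2$ levels have the following scores, which specify their features:
$$0,\qquad-\alpha,\qquad-\varepsilon(\gamma_j+L_k\alpha),\qquad-jB^k\alpha,\qquad-jB^k\alpha-\gamma_j\qquad(1\le j\le L_k).$$
The true values are $\alpha=1$ and $\gamma_j=L_k$, so the first level is best. Call the last two levels *pair $j$* and give them depth $j$. All other levels have depth $0$.

*Each factor is easy.* Put weight $1/2$ on the comparison of the first two levels, and $1/(2L_k)$ on each pair $j$. An alternative with $\alpha\le1/2$ has weighted divergence at least $D(1,1/2)/2$. Any other alternative has $\gamma_j\le-L_k/2$ for some $j$, and hence weighted divergence at least $D(0,-L_k/2)/(2L_k)\ge1/16$. Thus $\mathcal T_{\max}\le C$.

*The product is hard.* Let $\lambda^{kj}\in\mathrm{Alt}$ change only $\gamma_j$ in factor $k$, setting it to $-L_k$. We show that $B$ and $\varepsilon$ can be chosen so that every pair of policies satisfies
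$$\sum_{k=1}^m\frac1{L_k}\sum_{j=1}^{L_k}I_{\lambda^{kj}}(z)\le4.\tag{4}$$

First set $\varepsilon=0$. Each $\lambda^{kj}$ changes the score difference by at most $2L_k$. If the two policies have different depths in some factor, then $|\theta^\top z|\to\infty$ as $B\to\infty$. The left side of (4) then tends to zero.

Suppose instead that all depths agree. A factor contributes to (4) only if it compares the two members of some pair $j$, and then only that $j$ contributes. Such a factor adds $\pm L_k$ to $\theta^\top z$. Every other factor adds at most $1$ in absolute value.

Let $k'$ be the largest contributing factor, if there is one. Its contribution to (4) is at most $2$, and
$$|\theta^\top z|\ge L_{k'}(1-\tfrac17-\tfrac18)\ge4L_k\qquad(k<k').$$
For $k<k'$, the true and alternative score differences therefore have the same sign and magnitude at least $2L_k$. Such a factor contributes at most $2e^{-2L_k}$, so the total is less than $3$.

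There are finitely many policy pairs. Hence (4) holds for sufficiently large $B$ and then sufficiently small $\varepsilon>0$. Averaging (4) under any design gives an alternative with weighted divergence at most $4/m$, so $\mathcal T^\star\ge m/4$.

Choose the largest $m$ with $3m8^m+2\le n$. Then $m\ge c\log n$. For the finitely many $n$ with no such $m$, a single factor suffices after reducing $c$. ∎

## EC.3. Proof of Theorem 2

Let $\omega_k$ put weight $1/(\mathcal V_kD(\Delta_{kp},0))$ on the comparison of $p_k^\star$ with $p$. If $\lambda_k\in\mathrm{Alt}_k$, one of these comparisons has nonpositive score under $\lambda$. Its divergence is at least $D(\Delta_{kp},0)$, which is less than $1$. Hence
$$\sum_z\omega_k(z)\min\{1,I_\lambda(z)\}\ge1/\mathcal V_k.$$
Since $\mathcal V_k>1$, Lemma EC.3 with $L=1$ proves the first claim. The explicit upper bound follows from $D(\Delta,0)\ge\sigma'(1)\min\{\Delta,1\}^2/2$.

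For the lower bound, fix $k$ and an optimal design. Let $w_p$ be the weight of comparisons with level $p$ of factor $k$ on exactly one side. Raising that level's score by $\Delta_{kp}$ gives $1/\mathcal T^\star\le w_p\Delta_{kp}^2/8$. Divide by $\Delta_{kp}^2$, sum over $p\ne p_k^\star$, and use $\sum_pw_p\le2$. ∎

## EC.4. Proof of Theorem 3

Only $O(\log(2+R))$ scales occur. Summing Lemma EC.2 over them, with $h=0$ and optimal single-factor designs, gives $\mathcal T^\star\le C\log(2+R)\mathcal T_{\max}$.

**Localization and the lower bound.** Define
$$\frac1{\mathcal G_k}=\max_\omega\inf_{\lambda_k\in\mathrm{Alt}_k}Q_\omega(\lambda_k-\theta_k),\qquad Q_\omega(v)=\frac18\sum_{z\in\mathcal Z_k}\omega(z)(v^\top z)^2,$$
and let $\omega_k$ attain the maximum. The bound $D(x,y)\le(x-y)^2/8$ gives $\mathcal G_k\le\mathcal T_k^\star$. Considering alternatives that change only factor $k$ also gives $\mathcal G_k\le\mathcal T^\star$.

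If $\lambda_k\in\mathrm{Alt}_k$, then $Q_{\omega_k}(\lambda_k-\theta_k)\ge1/\mathcal G_k$. Moving $\lambda$ along the segment toward $\theta$ decreases every $I_\lambda(z)$. To bound divergences from below, it therefore suffices to consider $\lambda$ for which $v=\lambda_k-\theta_k$ satisfies
$$Q_{\omega_k}(v)=1/\mathcal G_k.\tag{5}$$
For $0<q<1$, neither $\theta_k+qv$ nor $\theta_k-qv$ belongs to $\mathrm{Alt}_k$. Hence $|v(p_k^\star)-v(p)|\le\Delta_{kp}$ for every $p$, and
$$|v^\top z|\le2R,\qquad|\lambda_k^\top z|\le2R\qquad(z\in\mathcal Z_k).\tag{6}$$
By (1), $\omega_k[\lambda]\ge\operatorname{sech}^2(R)/\mathcal G_k$. Thus $\mathcal T_k^\star\le\cosh^2(R)\mathcal G_k\le\cosh^2(R)\mathcal T^\star$.

**Upper bound on $\Gamma(R)$.** Draw $z_k\sim\omega_k$ independently and put $a_k=\theta^\top z_k\in[0,R]$. Given these draws, choose $s\in\{-1,1\}^m$ with probability proportional to $e^{-S^2/(4R)}$, where $S=\sum_ks_ka_k$. Use the comparison $\sum_ks_kz_k$. Until the last step, expectations are conditional on the $z_k$.

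Let $U_k=S-s_ka_k$. Then $\mathbb E[s_k\mid s_{-k}]=-\tanh(a_kU_k/(2R))$. By concavity of $\tanh$ on $[0,\infty)$,
$$u\tanh\frac{a_ku}{2R}\ge\frac{a_k}R\,u\tanh\frac u2\ge\frac{2a_k}R\tanh^2\frac u2.$$
Consequently,
$$0\le\mathbb ES^2=\sum_k\big(a_k^2+a_k\mathbb E[s_kU_k]\big)\le\sum_ka_k^2\Big(1-\frac2R\,\mathbb E\tanh^2\frac{U_k}2\Big).$$
So $\mathbb E\tanh^2(U_j/2)\le R/2$ for some $j$. This is also true if all $a_k$ vanish. Since $|U_k|\le|U_j|+2R$ and $\tanh$ is $1$-Lipschitz, every $k$ satisfies
$$\mathbb E\tanh^2\frac{|U_k|+5R}2\le\zeta:=\big(\sqrt{R/2}+7R/2\big)^2.\tag{7}$$

Take $\lambda$ satisfying (5), put $w=v^\top z_k$, and condition also on $s_{-k}$. Let $\pi$ be the conditional probability of $s_k=1$. Let $y$ be the change in score that $\lambda-\theta$ causes in the other factors. The conditional divergence is
$$\pi D(U_k+a_k,\ U_k+a_k+y+w)+(1-\pi)D(U_k-a_k,\ U_k-a_k+y-w).$$
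Projecting $y$ onto $[-|w|,|w|]$ cannot increase either term. After this projection, (6) bounds the magnitude of all four arguments by $|U_k|+5R$. Moreover,
$$\pi(y+w)^2+(1-\pi)(y-w)^2\ge4\pi(1-\pi)w^2=\operatorname{sech}^2\!\Big(\frac{a_kU_k}{2R}\Big)w^2.$$
By (1), the conditional divergence is at least $\frac{w^2}8\operatorname{sech}^4((|U_k|+5R)/2)$.

When $\zeta<1$, Jensen's inequality and (7) bound its expectation below by $(1-\zeta)^2w^2/8$. Averaging over the $z_k$ and using (5) gives $(1-\zeta)^2/\mathcal G_k$. Therefore
$$\Gamma(R)\le(1-\zeta)^{-2}=1+R+O(R^{3/2}).$$

**Lower bound on $\Gamma(R)$.** Let $R\le1$. Take $m\ge R^{-2}$ factors with features $\{0,1\}$ and $\theta_k=R$. Then $\mathcal T_{\max}=1/D(R,0)\le8R^{-2}\cosh^2(R/2)$.

Put $q=(1+R/2)^{-1}$. Let $\lambda^k$ have coordinate $k$ equal to $0$ and all others equal to $qR$. Fix $z\in\{-1,0,1\}^m$ and put $S=R\sum_kz_k$. Its score under $\lambda^k$ is
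$$q(S-Rz_k)=S-qR(S/2+z_k).$$
Every number between this value and $S$ has magnitude at least $y=q\max\{|S|-R,0\}$. The average of $(S/2+z_k)^2$ over $k$ is at most $1+S^2(1/4+R)$. Hence (1) gives
$$\frac1m\sum_kI_{\lambda^k}(z)\le\frac{q^2R^2}8\cdot\frac{1+S^2(1/4+R)}{\cosh^2(y/2)}.$$

We have $|S|\le(1+R/2)y+R$ and $\cosh^2(y/2)\ge1+y^2/4+y^4/48$. In the last fraction, the numerator therefore exceeds the denominator by at most
$$C(Ry^2+Ry+R^2)-y^4/48,$$
which is at most $CR^{4/3}$ uniformly in $y\ge0$. Averaging under any design yields
$$\mathcal T^\star\ge\frac{8(1+R/2)^2}{R^2(1+CR^{4/3})}.$$
Dividing by $\mathcal T_{\max}$ gives $\Gamma(R)\ge1+R-O(R^{4/3})$. ∎

## EC.5. Proof of Proposition 1

The upper bound follows from Theorem 2. Let $\lambda^k$ set coordinate $k$ of $\theta$ to zero, and put $J(z)=\sum_kI_{\lambda^k}(z)$. The cost of $\omega$ is at least $m/\sum_z\omega(z)J(z)$. If $z$ has $r\ge1$ nonzero coordinates, then (1) gives
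$$J(z)\le r\Delta^2/8,\qquad J(z)\le\tfrac e2\,r\Delta^2e^{-|\theta^\top z|}.$$

The first inequality proves (a). In (b), $|\theta^\top z|=r\Delta$, so the second gives $J(z)\le\Delta/2$.

For (c), choose the signs of $\theta$ uniformly. A sum of $r$ random signs takes each value with probability at most $r^{-1/2}$. Thus
$$\mathbb Ee^{-|\theta^\top z|}\le r^{-1/2}\sum_{j\in\mathbb Z}e^{-\Delta|j|}\le\frac3{\Delta\sqrt r},$$
and $\mathbb EJ(z)\le5\Delta\sqrt m$. Some choice of signs therefore has $\sum_z\omega(z)J(z)\le5\Delta\sqrt m$. ∎

## EC.6. Proof of Lemma 1

We use the Bayesian mixture argument from online prediction (see Kakade and Ng 2004). Let $P_t(y)=\sigma(y\theta^\top z_t)$. Let $\hat P_t(y)$ be the average of $\sigma(y\lambda^\top z_t)$ under the density defining $\hat\theta_t$.

This density is log-concave. By Grünbaum's inequality, every half-space containing the mean of a log-concave density has probability at least $1/e$ (Lovász and Vempala 2007). Hence, for both outcomes,
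$$\hat P_t(y)\ge\sigma(y\hat\theta_t^\top z_t)/e\ge\kappa.$$
If $|\theta^\top z_t|>b$, one outcome has $P_t(y)\le\kappa/4$. In that case,
$$\sum_y\sqrt{P_t(y)\hat P_t(y)}=1-\tfrac12\sum_y\Big(\sqrt{P_t(y)}-\sqrt{\hat P_t(y)}\Big)^2\le1-\kappa/8.$$

Put $q_t=\mathbb P(|\theta^\top z_t|>b\mid\mathcal F_{t-1})$ and $\Lambda_t=\prod_{s\le t}\hat P_s(Y_s)/P_s(Y_s)$. Then $\sqrt{\Lambda_t}\exp(\frac\kappa8\sum_{s\le t}q_s)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $2/\delta$ with probability at least $1-\delta/2$.

The product $\Lambda_t$ equals the average, over $\lambda\in[0,R]^N$, of the likelihood ratio of $\lambda$ to $\theta$. For $\epsilon>0$, the set $\{\|\lambda-\theta\|_\infty\le\epsilon/(2m)\}$ occupies at least a fraction $(1+2mR/\epsilon)^{-N}$ of the cube. On this set the likelihood ratio is at least $e^{-\epsilon t}$, since $\|z_s\|_1\le2m$ and $\log\sigma$ is $1$-Lipschitz. On the event above, therefore,
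$$\frac\kappa8\sum_{s\le t}q_s\le\log\frac2\delta+\frac N2\log\Big(1+\frac{2mR}\epsilon\Big)+\frac{\epsilon t}2.$$
There are at most $14\sum_{s\le t}q_s$ saturated rounds. Taking $\epsilon=\kappa/1792$ proves the lemma. ∎

## EC.7. Proof of Theorem 4

**Signal in one round.** Condition on $\mathcal F_{t-1}$. Let $\hat U_k$ be the sum in Step 3, and let $E_k$ be the event that factor $k$ is exposed. Under the proposal law in Step 2, $\hat U_k$ is a difference of i.i.d. variables. Exposure implies acceptance, and acceptance implies $|\hat U_k|\le3R$. Lemma EC.1(c) shows that the accepted pair satisfies $\mathbb P(E_k)\ge1/7$.

Conditional on $E_k$, the accepted pair has the proposal law conditioned on $E_k$. In particular, $i_k$ is then uniform on $A_k$ and independent of all other coordinates of both policies.

Consider an epoch with $p_k^\star\in A_k$ and $u=|A_k|\ge2$. Fix another active level $p$, and let $X_t$ be the increment of $W_k(p_k^\star)-W_k(p)$. Then $|X_t|\le1$ and $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le2/u$. With $V=\theta^\top z_t-\theta_k(i_k)$, its conditional mean is
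$$\mu_t=\frac2u\,\mathbb E\Big[\mathbf 1_{E_k}\big(\sigma(\theta_k(p_k^\star)+V)-\sigma(\theta_k(p)+V)\big)\,\Big|\,\mathcal F_{t-1}\Big]\ge0.$$
In an unsaturated round, $E_k\cap\{|\theta^\top z_t|\le b\}$ has conditional probability at least $1/14$. On that event, both arguments of $\sigma$ lie in $[-b-R,b+R]$. Hence
$$\mu_t\ge\gamma\Delta_{kp}/u,\qquad\gamma:=\sigma'(b+R)/7.\tag{8}$$

**Correctness.** Let $M_r=u4^r\beta_r$. For $\alpha=2^{-r}$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E[e^{\alpha(\mu_t-X_t)}\mid\mathcal F_{t-1}]\le e^{2\alpha^2/u}.$$
Apply Markov's inequality to the resulting supermartingale, stopped at the end of the epoch. Except with probability $e^{-\beta_r}$, if checkpoint $r$ is reached then
$$W_k(p_k^\star)-W_k(p)\ge\sum\mu_t-3\cdot2^r\beta_r,\tag{9}$$
where the sum covers the first $M_r$ rounds of the epoch.

There are at most $N^2$ choices of factor, epoch and level. A union bound makes (9) hold at every checkpoint with probability at least $1-\delta/2$. On this event, no $p_k^\star$ is ever beaten. From now on, assume this event and that of Lemma 1.

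**Stopping time.** Order the gaps of factor $k$ as $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(n_k)}$. Let $r(\Delta)$ be the least $r\ge1$ with $2^r>12/(\gamma\Delta)$, and put $f(\Delta)=4^{r(\Delta)}\beta_{r(\Delta)}$. This function is nonincreasing, and for $0<\Delta\le R$,
$$f(\Delta)\le C_R\Delta^{-2}\log\big(N\log(e+1/\Delta)/\delta\big).\tag{10}$$

In an epoch of size $u$, at least $\lfloor u/2\rfloor$ active levels have gap at least $\Delta=\Delta_{(\lceil u/2\rceil+1)}$. By (8) and (9), they are all beaten at any checkpoint $r\ge r(\Delta)$ at which at least half the epoch's rounds were unsaturated. Since $M_{r+1}\le8M_r$, the age of the epoch is always at most $uf(\Delta)$ plus $16$ times its number of saturated rounds so far.

Let the successive epoch sizes be $u_0=n_k$ and $u_{j+1}=\lceil u_j/2\rceil$. If $u_j\ge3$, charge $u_jf(\Delta_{(u_{j+1}+1)})$ to the ranks $u_{j+2}+2,\dots,u_{j+1}+1$. There are at least $u_j/6$ of them, and different epochs use disjoint ranks. Charge the final epoch, of size $2$, to rank $2$. The charges total at most $6\sum_{p\ne p_k^\star}f(\Delta_{kp})$.

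If factor $k$ is unresolved at the start of round $t$, Lemma 1 now gives
$$t\le6\sum_{p\ne p_k^\star}f(\Delta_{kp})+\frac t2+C_R\big(N\log(2m)+\log(1/\delta)\big).$$
Rearrange, apply (10), and maximize over $k$. The separate $\log(1/\delta)$ term is absorbed because every gap is at most $R$. ∎

## EC.8. Proof of Theorem 5

For the upper bound, run Factor-PO with $R=1$ and stop it at the bound of Theorem 4, with every gap replaced by $\Delta$. We prove the two lower bounds separately.

**Confidence term.** Give one level of each factor score $\Delta$ and all others score $0$. For each suboptimal level $p$ of factor $1$, consider the alternative that raises its score to $2\Delta$. All these instances belong to the class.

Let $N_p$ count the comparisons with $p$ on exactly one side. Each has divergence at most $\Delta^2/2$, and all other comparisons have divergence zero. The expected total divergence must be at least $\mathrm{kl}(\delta,1-\delta)$ (Kaufmann et al. 2016, Lemma 1). Thus $\mathbb EN_p\ge2\,\mathrm{kl}(\delta,1-\delta)/\Delta^2$. Since $\sum_pN_p\le2\mathcal N$, we obtain $\mathcal N\ge cn\Delta^{-2}\log(1/\delta)$.

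**Size term.** We reduce from communication complexity, following the method of Blais et al. (2012). Alice and Bob hold subsets of an $M$-element set that have at most one common element. Deciding whether they intersect, with error at most $1/4$ and shared randomness, requires $\Omega(M)$ bits (Razborov 1992).

Take $M=m(n-1)$, and write the inputs as bits $a_{kp}$ and $b_{kp}$ for $k\le m$ and $p<n$. Define
$$\theta_k(p)=(a_{kp}+b_{kp})/2\quad(p<n),\qquad\theta_k(n)=3/4.$$
Every factor has a unique best level and gaps at least $1/4$. The sets are disjoint exactly when $i^\star=(n,\dots,n)$.

The players simulate the experiment using shared randomness. For a comparison $(i,i')$, Alice sends the integer $\sum_k(a_{k,i_k}-a_{k,i'_k})\in[-m,m]$, where $a_{kn}=0$. Bob computes the score difference, samples the outcome, and sends it back. Each comparison costs $O(\log(2m))$ bits, so $\mathcal N\ge cmn/\log(2m)$.

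Averaging the two lower bounds completes the proof. ∎
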